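\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\M}{\mathbf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\var}{\mathbf{var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\I}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\Xt}{\hat X_{\mathit{tls}}}
\newcommand{\prob}{\stackrel{\mathrm P}{\longrightarrow}}
\newcommand{\dist}{\stackrel{\mathrm d}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\title{Asymptotic normality of the total least squares estimator\\
in the model $AX=B$ with a growing number of regressors}
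\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total least squares estimator in the functional
errors-in-variables model $AX\approx B$ when the number $n$ of columns of
$A$ may grow with the number $m$ of rows, up to $n=m$. The error rows are
i.i.d.\ with a scalar covariance matrix, and no moments beyond the fourth
are required. Arbitrary dependence within a row is allowed if
$n=O(\sqrt m)$, and independent entries are allowed for all $n\le m$.
Linear functionals of the estimator are shown to be asymptotically normal
at the rate $\sqrt m$, with explicit mean and variance, as long as a
certain noise index stays below one. This bound is sharp: otherwise the
estimator tends to infinity. For normal errors, we obtain confidence
intervals that remain valid when the estimator is not consistent in norm.
\end{abstract}

\section{Introduction}

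Let the linear system $AX\approx B$ have an $m\times n$ input matrix $A$
and an $m\times d$ output matrix $B$, both observed with uncorrelated
errors of a common variance. The standard estimator of $X$ is then the
total least squares (TLS) estimator $\Xt$ \cite{vaw}. Conditions for its
consistency can be found in \cite{gle,kukva,shk}.

Asymptotic normality of $\Xt$ goes back to Gleser \cite{gle} and Gallo
\cite{gal}. Kukush and Tsaregorodtsev \cite[Theorem~8]{kt} derived it for
the multivariate model from the estimating equation, under $4+2\delta$
moments, and showed that the limit is nondegenerate for symmetric errors.
Symmetry was relaxed in \cite{kt2}, heteroscedastic errors were treated in
\cite{tsa}, and dependent rows in \cite{pes,qcc}. In all these theorems
$n$ is fixed.

For $n$ comparable with $m$, the closest results belong to the theory of
information-plus-noise matrices with independent entries. The limit
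spectrum of such matrices was found in \cite{ds}, and bilinear forms of
the resolvent were studied in \cite{hlnv}. Capitaine \cite{cap} describes
the outlying eigenvalues and the first-order behavior of their
eigenvectors. As for fluctuations, \cite{vml} contains a central limit
theorem (CLT) for a subspace estimator under complex Gaussian noise, and
\cite{bdw} treats non-Gaussian noise with a signal of fixed rank. In the
TLS problem, the signal has rank $n$, and the errors within a row are
merely uncorrelated.

In the present paper, we extend Theorem~8 of \cite{kt} to $n$ growing at
any rate, including $n/m\to\gamma\in(0,1]$. Within our assumptions on the
errors and on the scale of the design, we find the exact range in which
linear functionals of $\Xt$ are $\sqrt m$-consistent, and we prove a CLT
in the whole range. The variance differs from the classical one when
$n/m\not\to0$. A nonzero asymptotic mean can appear already for $n$ of
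order $\sqrt m$, even if the errors are symmetric.

If $n/m\not\to0$, then $\Xt$ is not consistent in norm, so that Taylor's
formula around the true value is of no use. Instead, we prove a CLT for
the resolvent of the Gram matrix of $[A,B]$ on the negative half-line,
using a differential equation for the characteristic function as in the
Stein--Tikhomirov method \cite{tik}, and continue it analytically to the
smallest eigenvalues. The spectral gap needed for this is obtained by the
barrier method of \cite{bss,sv}, with regularity shifts in the spirit of
Chafa\"\i\ and Tikhomirov \cite{ct}. The latter authors asked whether the
method applies to information-plus-noise matrices. We adapt it to the
lower edge of such matrices by means of rank-two updates.

Section~\ref{s:2} introduces the model and the assumptions.
Section~\ref{s:3} contains the limit theorem, its converse, and an
estimator of the variance. Section~\ref{s:4} is a summary, and all proofs
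are collected in the Appendix.

Vectors are columns, and the expectation $\M$ applies to the whole product
that follows it. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$
for the operator, Frobenius, and trace norms, and $\preceq$ for the
Loewner order. A scalar added to a matrix means a multiple of the unit
matrix $\I$. The letters $c,C$ denote positive constants not depending on
$m$, and all limits are taken as $m\to\infty$.

\section{Model, estimator, and assumptions}\label{s:2}

\subsection{The TLS problem}

We observe $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$ such that
\begin{equation}\label{model}
A=A_0+\tilde A,\qquad B=A_0X_0+\tilde B,
\end{equation}
where $A_0$ and $X_0\in\R^{n\times d}$ are nonrandom and unknown. The
rows of $A_0$, $\tilde A$, $\tilde B$ are denoted by $a_{0i}\T$,
$\tilde a_i\T$, $\tilde b_i\T$. The number $d$ is fixed, whereas $n\le m$,
$A_0$, $X_0$, and the law of the errors may depend on $m$. This dependence
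is usually suppressed in the notation. Put
\[
p=n+d,\quad \gamma=\frac nm,\quad V_A=\frac1mA_0\T A_0,\quad
\Omega=\I_n+X_0X_0\T,\quad D=\I_d+X_0\T X_0.
\]
The basic assumption is the same as in \cite{kt}.
\begin{enumerate}
\item[(i)] The rows $\tilde z_i\T=[\tilde a_i\T,\tilde b_i\T]$,
$i=1,\dots,m$, are i.i.d.\ and centered, and
$\cov(\tilde z_1)=\sigma^2\I_p$ with a fixed unknown $\sigma>0$.
\end{enumerate}

\begin{defin}
The estimator $\Xt$ is the $X$-component of a (measurably chosen)
minimizer of $\|\Delta A\|_F^2+\|\Delta B\|_F^2$ subject to
$(A-\Delta A)X=B-\Delta B$. If there is no minimizer, then $\Xt$ and its
linear functionals are set equal to $\infty$.
\end{defin}

\subsection{Spectral form of the estimator}

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of
$S=\frac1m[A,B]\T[A,B]$, and let $v_1,\dots,v_p$ be corresponding
orthonormal eigenvectors. Put $N(X)=[-X\T,\I_d]\T$. For a given $X$, the
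least sum of squared corrections is $m\tr S\Pi_X$, where $\Pi_X$ is the
orthoprojector onto $\ran N(X)$. Such subspaces are dense among all
$d$-dimensional subspaces of $\R^p$. Hence Ky Fan's minimum principle
gives the following well-known fact; see \cite{vaw}.

\begin{lemma}\label{l:svd}
A matrix $X$ solves the TLS problem iff
$\ran N(X)=\operatorname{span}(v_1,\dots,v_d)$ for some choice of the
eigenvectors.
\end{lemma}

\subsection{Conditions on the errors and on the design}

Uniform integrability below refers to all $m$ jointly.
\begin{enumerate}
\item[(ii)] The variables $(w\T\tilde z_1)^4$, $w\in\R^p$, $\|w\|\le1$,
are uniformly integrable.
\item[(iii)] The variables
$\frac pm(\tilde z_1\T M\tilde z_1-\sigma^2\tr M)^2$,
$M\in\R^{p\times p}$, $\|M\|_F\le1$, are uniformly integrable.
\item[(iv)] $c\I_n\preceq V_A\preceq C\I_n$ and $\|X_0\|\le C$.
\end{enumerate}
For a fixed error law, (ii) and (iii) just say that
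$\M\|\tilde z_1\|^4<\infty$. In general, (iii) trades the dependence
within a row against the dimension.

\begin{lemma}\label{l:groups}
Assume {\rm(i)} and {\rm(ii)}. If the entries of $\tilde z_1$ split into
independent groups of size at most $\ell=\ell_m$, then the variables
$\ell^{-1}(\tilde z_1\T M\tilde z_1-\sigma^2\tr M)^2$, $\|M\|_F\le1$, are
uniformly integrable. Thus {\rm(iii)} holds if $\ell p=O(m)$. In
particular, it holds if $n=O(\sqrt m)$ or if the entries are independent.
For independent entries, {\rm(ii)} itself follows from the uniform
integrability of their fourth powers.
\end{lemma}

Define the \emph{noise index}
\begin{equation}\label{rho}
\rho=t_1+\sqrt{(1-\gamma)t_2},\qquad\text{where}\quad
t_j=\frac{\sigma^{2j}}m\tr\,(V_A\Omega)^{-j},\quad j=1,2.
\end{equation}
\begin{enumerate}
\item[(v)] $\limsup\rho<1$.
\end{enumerate}
Under (iv), condition (v) is automatic if $n=o(m)$. It holds for all
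$n\le m$ if $V_A\succeq\varsigma\sigma^2\I_n$ with a constant
$\varsigma>(1+\sqrt2)/2$, because then
$\rho\le(\gamma+\sqrt{\gamma(1-\gamma)})/\varsigma$.

\section{Main results}\label{s:3}

Denote
\[
\lambda_*=\sigma^2(1-\gamma)(1-t_1),\qquad
\vartheta=\frac{(1-t_1)^2-(1-\gamma)t_2}{1-t_1}.
\]

\begin{lemma}\label{l:gap}
Assume conditions {\rm(i)--(v)}. Then $\lambda_k-\lambda_*\prob0$ for
$k\le d$, and there is $c>0$ such that
$\mathbf P(\lambda_{d+1}>\lambda_*+c)\to1$.
\end{lemma}

We are interested in the linear functional
\[
T_m=\sqrt m\,\tr F\T(\Xt-X_0),
\]
where $F=F_m\in\R^{n\times d}$ is nonrandom and $\|F\|_F\le C$. As in
ordinary regression, no single row should dominate it.
\begin{enumerate}
\item[(vi)] $\max_{i\le m}\|F\T V_A^{-1}a_{0i}\|=o(\sqrt m)$.
\end{enumerate}
Introduce the leverages $h_i=\frac1ma_{0i}\T V_A^{-1}a_{0i}$, the random
elements
\[
\eta_i=\Omega^{-1}(\tilde a_i+X_0\tilde b_i),\qquad
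\varepsilon_i=\tilde b_i-X_0\T\tilde a_i,\qquad
\psi_i=\bigl(a_{0i}+(1-h_i)\eta_i\bigr)\T V_A^{-1}F\varepsilon_i,
\]
and the numbers
\[
g_1=\sigma^2\tr F\T V_A^{-1}FD,\qquad
g_2=\sigma^4\tr F\T V_A^{-1}\Omega^{-1}V_A^{-1}FD.
\]
The asymptotic mean $\delta_m$ and variance $s_m^2$ of $T_m$ are given by
\begin{align}
\delta_m&=-\frac1{m^{3/2}}\sum_{i=1}^m(1-h_i)
 \M\psi_i\,\eta_i\T V_A^{-1}\eta_i,\label{mean}\\
s_{0m}^2&=\frac{(1-t_1)g_1+(1-\gamma)g_2}{(1-t_1)^2-(1-\gamma)t_2},\qquad
s_m^2=s_{0m}^2+\frac1m\sum_{i=1}^m
 \bigl(\M\psi_i^2-g_1-(1-h_i)^2g_2\bigr).\label{variance}
\end{align}

\begin{thm}\label{thm:main}
Assume conditions {\rm(i)--(iv)}.
\begin{enumerate}
\item[\rm(a)] Let {\rm(v)} hold. Then $\Xt$ is finite with probability
tending to one, $T_m=O_p(1)$, and
\begin{equation}\label{norm}
(\Xt-X_0)\T(\Xt-X_0)=(\vartheta^{-1}-1)D+o_p(1).
\end{equation}
The sequences $\delta_m$ and $s_m^2$ are bounded. If {\rm(vi)} holds as
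well, then $T_m\dist N(\delta,s^2)$ along every subsequence on which
$(\delta_m,s_m^2)\to(\delta,s^2)$. In particular, if $\liminf s_m>0$, then
\begin{equation}\label{clt}
\frac{\sqrt m\,\tr F\T(\Xt-X_0)-\delta_m}{s_m}\dist N(0,1).
\end{equation}
\item[\rm(b)] Let $\liminf\rho\ge1$. Then $\|\Xt\|\prob\infty$, and there
are bounded nonrandom matrices $F$ satisfying {\rm(vi)} for which
$|T_m|\prob\infty$.
\end{enumerate}
\end{thm}

If (v) fails, then part (b) applies along a subsequence. So (v) is
necessary and sufficient for all the functionals $T_m$ to be
stochastically bounded.

\begin{cor}\label{cor}
Assume conditions {\rm(i)--(vi)}, and let $\|F\|_F\ge c$.
\begin{enumerate}
\item[\rm(a)] We have $\liminf s_m>0$ if $\liminf n/m>0$, and also if all
third moments of $\tilde z_1$ vanish.
\item[\rm(b)] We have $\delta_m\to0$ if $\ell p=o(m)$ in
Lemma~\ref{l:groups}, in particular, if $n=o(\sqrt m)$. The same is true
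for any $n\le m$ if the entries of $\tilde z_1$ are independent with zero
third moments.
\item[\rm(c)] For normal errors, $\delta_m=0$, $s_m=s_{0m}$, and
\eqref{clt} holds without condition {\rm(vi)}.
\end{enumerate}
\end{cor}

\begin{rem}
Theorem~8 of \cite{kt} is a particular case. Indeed, let $n$, $X_0$, the
vectors $a_{0i}$, and the error law not depend on $m$, let
$\M\|\tilde z_1\|^4<\infty$, and let $V_A$ tend to a nonsingular matrix.
Then $\max_{i\le m}\|a_{0i}\|^2=o(m)$, so that (i) implies (ii)--(vi).
Moreover, $\delta_m\to0$ and
\[
s_m^2=\frac1m\sum_{i=1}^m
\M\bigl((a_{0i}+\eta_i)\T V_A^{-1}F\varepsilon_i\bigr)^2+o(1).
\]
Here $-(a_{0i}+\eta_i)\varepsilon_i\T$ is the estimating function of
\cite{kt} at $X_0$. The right-hand side converges if the averages of
$a_{0i}$ converge or if the errors are symmetric. It remains to apply the
Cram\'er--Wold device and Corollary~\ref{cor}(a). We claim no novelty for
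the sufficiency of four moments when $n$ is fixed; cf.\ \cite{gle}.
\end{rem}

\begin{rem}
The centering in \eqref{clt} cannot be omitted, and the rate
$n=o(\sqrt m)$ in Corollary~\ref{cor}(b) is sharp. Take $d=1$, $X_0=0$,
$V_A=\I_n$, $F=(1,0,\dots,0)\T$, and let the first column of $A_0$
consist of ones. With independent symmetric signs $\xi_0,\dots,\xi_n$,
let $\tilde b_1=\xi_0$, and let $\tilde a_1$ have the entries $\xi_1$ and
$\xi_j\sqrt{1+\xi_0\xi_1}$, $2\le j\le n$. This law is symmetric. If
$n/\sqrt m\to c$, then (i)--(vi) hold, and
$\delta_m=-m^{-3/2}(n-1)\sum_i(1-h_i)^2\to-c$.
\end{rem}

\begin{rem}
For independent complex entries and $n/m\to\gamma>0$, the threshold
$\rho<1$ and the numbers $\lambda_*$, $\vartheta$ are those given by
Theorems~1.4 and~1.6 of \cite{cap} for a spike at zero.
Lemma~\ref{l:gap} carries the separation over to dependent entries and
arbitrary growth of $n$. Our main contribution is the limit law in
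Theorem~\ref{thm:main}(a).
\end{rem}

To use \eqref{clt} for normal errors, we have to estimate $s_{0m}^2$.
Plugging in $\Xt$ for $X_0$ does not suffice, as \eqref{norm} shows.

\begin{lemma}\label{l:est}
Assume conditions {\rm(i)--(v)} and $\limsup\gamma<1$. Define
\begin{gather*}
\hat\sigma^2=\lambda_1\Bigl(1-\gamma-\frac1m\sum_{k>d}
 \frac{\lambda_1}{\lambda_k-\lambda_1}\Bigr)^{-1},\qquad
\hat K=\sum_{k>d}\frac{\lambda_kv_kv_k\T}{(\lambda_k-\lambda_1)^2},\qquad
\hat W=[\I_n,\Xt]\T F,\\
\hat s^2=\frac{\hat\sigma^2\tr\bigl[\hat W\T\hat K\hat W
 (\I_d+\Xt\T\Xt)\bigr]}{1+\hat\sigma^2m^{-1}\tr\hat K}.
\end{gather*}
Then $\hat\sigma^2\prob\sigma^2$ and $\hat s^2-s_{0m}^2\prob0$.
\end{lemma}

Consequently, under the conditions of Lemma~\ref{l:est}, for normal errors
and $\|F\|_F\ge c$, we have $T_m/\hat s\dist N(0,1)$. This yields an
asymptotic confidence interval for $\tr F\T X_0$, for example, for any
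entry of $X_0$. No sparsity of $X_0$ is needed.

\section{Conclusion}\label{s:4}

The asymptotic normality established in \cite{kt} survives when the
number of regressors grows, even in proportion to the sample size, and it
breaks down exactly when the noise index \eqref{rho} reaches one. For
independent entries with zero third moments, no bias correction is
required. In general, the mean and variance involve the leverages and the
third and fourth moments of the errors.

We have estimated only the part $s_{0m}^2$ of the variance. Estimation of
$\delta_m$ and $s_m^2-s_{0m}^2$ for nonnormal errors is not treated here,
nor is the case of growing $d$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Dividing the data by $\sigma$, we assume that $\sigma=1$. Put
$P=[\I_n,X_0]\T$ and $N=N(X_0)$. The transposed rows of $[A,B]$ are
$c_i=\mu_i+\zeta_i$, where $\mu_i=Pa_{0i}$ and $\zeta_i=\tilde z_i$; by
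$\zeta$ we denote a generic copy of $\zeta_i$. The matrix
$V=\frac1m\sum_i\mu_i\mu_i\T=PV_AP\T$ has kernel $\ran N$. Its nonzero
eigenvalues are those of $V_A\Omega$ and lie in an interval $[c_0,C]$,
$c_0>0$. In particular, $\|\mu_i\|^2\le Cm$.

If $\|M\|_1=1$, then by the singular value decomposition
$(\zeta\T M\zeta)^2$ is dominated by a convex combination of variables
$(w\T\zeta)^4$, $\|w\|=1$. So, by (ii),
\begin{equation}\label{ui}
\text{the variables }(\zeta\T M\zeta)^2,\ \|M\|_1\le1,
\text{ are uniformly integrable.}
\end{equation}
We use the Efron--Stein inequality \cite[Section~3.1]{blm} in the form
$\M\|f-\M f\|^2\le\sum_i\M\|f-f^{(i)}\|^2$, where $f$ is a vector function
of the rows and $f^{(i)}$ is any function not depending on the $i$th row.

\section*{Proof of Lemma~\ref{l:groups}}

Let $\zeta^{(j)}$ be the groups, and let $M_{jk}$ be the corresponding
blocks of $M$, $\|M\|_F\le1$. The off-diagonal part of $\zeta\T M\zeta$ is
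four times the average of $\zeta_J\T M_{J,J^c}\zeta_{J^c}$ over all sets
$J$ of groups. The vectors $\zeta_J$ and $\zeta_{J^c}$ are independent.
Hence, by (ii) and \eqref{ui}, the fourth moment of each such term is at
most $C\M\|M_{J,J^c}\zeta_{J^c}\|^4\le C$.

The centered diagonal part is $\sum_j\|M_{jj}\|_1\xi_j$, where $\xi_j$ are
independent and centered, $\xi_j^2$ are uniformly integrable by
\eqref{ui}, and $\sum_j\|M_{jj}\|_1^2\le\ell$. Truncate and recenter the
$\xi_j$. The sum divided by $\sqrt\ell$ then splits into a part bounded
in $L^4$ and a part that is uniformly as small in $L^2$ as we wish. This
proves the first assertion, and the particular cases correspond to
$\ell=p$ and $\ell=1$. Finally, for independent entries, truncation and
Rosenthal's inequality split $w\T\zeta$ into a part bounded in $L^6$ and a
part small in $L^4$. This gives (ii).

\section*{Resolvent estimates}

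Let $z$ be negative or nonreal, and put
\[
G=G(z)=(S-z)^{-1},\qquad \tau_m=\frac1m\M\tr G,\qquad
\omega_m=(1+\tau_m)\Bigl(z(1+\tau_m)-1+\frac nm\Bigr).
\]
The constants hidden in $\lesssim$ and $O(\cdot)$ may depend on $z$. For
nonreal $z$ in a bounded set, they are at most $C|\operatorname{Im}z|^{-k}$
with an absolute exponent $k\ge1$. For independent entries, estimates of
the following type are known; see \cite{ds,hlnv}.

\begin{lemma}\label{l:res}
Under {\rm(i)--(iv)}, uniformly in nonrandom unit vectors $v,w,\nu$:
\begin{enumerate}
\item[\rm(a)] $\M|v\T(G-\M G)w|^2\lesssim1/m$, and
$\M|v\T(G-\M G)w|^4=o(1/m)$ for fixed $z<0$;
\item[\rm(b)] $\|(V-\omega_m)\M G-(1+\tau_m)\|\lesssim m^{-1/2}$;
\item[\rm(c)] $\M|w\T G\nu|^2\lesssim1/m$ if $w\in\ran V$ and
$\nu\in\ker V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\M_i$ be the expectation with respect to $\zeta_i$ only. By
$\Theta_i\ge1$ we denote random variables, changing from line to line,
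such that $\M_i\Theta_i^2\mathbf 1\{\Theta_i>L\}$ is bounded by a
nonrandom function of $L$ alone that tends to zero as $L\to\infty$. Put
$G_i=(S-\frac1mc_ic_i\T-z)^{-1}$ and
\[
\beta_i=\frac1{1+\frac1mc_i\T G_ic_i},\qquad
\beta_i^\circ=\frac1{1+\frac1m(\mu_i\T G_i\mu_i+\tr G_i)},\qquad
G_i^\circ=G_i-\frac{\beta_i^\circ}mG_i\mu_i\mu_i\T G_i.
\]
Then $G=G_i-\frac1m\beta_iG_ic_ic_i\T G_i$ and $Gc_i=\beta_iG_ic_i$. For
$M\succeq0$, we have
$\operatorname{Im}[z(1+\tr MG_i)]/\operatorname{Im}z\ge1$ if $z$ is
nonreal, and $1+\tr MG_i\ge1$ if $z<0$. The same holds for $1+\tau_m$.
Therefore the moduli of $\beta_i$, $\beta_i^\circ$, $1/\beta_i^\circ$,
$1/\omega_m$ and the norms of $G$, $G_i$, $G_i^\circ$ are all
$\lesssim1$. Also $\|G-G_i\|_1\lesssim1$, the difference being of rank at
most one. By (ii) and (iii),
\begin{equation}\label{fi}
f_i:=\frac1{\beta_i}-\frac1{\beta_i^\circ}
=\frac{\zeta_i\T G_i\zeta_i-\tr G_i+2\mu_i\T G_i\zeta_i}m,\quad
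|f_i|\lesssim\frac{\Theta_i}{\sqrt m},\quad
|\beta_i-\beta_i^\circ|\lesssim1\wedge\frac{\Theta_i}{\sqrt m}.
\end{equation}

Given a finite list of bounded nonrandom vectors $w$, put
$Y_i=1+\sum_w|\mu_i\T G_iw|$ and $Z_i=1+\sum_w|c_i\T Gw|^2$. The variable
$Y_i\lesssim\sqrt m$ does not depend on $\zeta_i$. By \eqref{fi},
\begin{equation}\label{cGw}
\M_ic_i\T Gw=\beta_i^\circ\mu_i\T G_iw+O(Y_i/\sqrt m).
\end{equation}
Since $\sum_i|c_i\T Gw|^2=m\|S^{1/2}Gw\|^2$, it follows that
\begin{equation}\label{Y2}
Y_i^2\lesssim\M_iZ_i,\qquad \sum_iZ_i\lesssim m,\qquad
\sum_i\M Y_i^2\lesssim m.
\end{equation}
For $v,w$ from the list, let $x=G_iv$, $y=G_iw$, and
$\Delta_i=mv\T(G-G_i^\circ)w$. Then
\begin{equation}\label{Delta}
\Delta_i=-\beta_i\bigl(\mu_i\T x\,\zeta_i\T y+\mu_i\T y\,\zeta_i\T x
+\zeta_i\T x\,\zeta_i\T y\bigr)
-(\beta_i-\beta_i^\circ)\,\mu_i\T x\,\mu_i\T y,
\end{equation}
whence
\begin{equation}\label{incr}
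|\Delta_i|\lesssim Y_i\Theta_i,\qquad
|v\T(G-G_i)w|\lesssim Y_i^2\Theta_i/m.
\end{equation}

(a) The first bound follows from the Efron--Stein inequality,
\eqref{incr}, and \eqref{Y2}. For the second, let $\mathcal F_i$ be
generated by the first $i$ rows. The variable $v\T(G-\M G)w$ is the sum
of the martingale differences
$\mathfrak m_i=\frac1m(\M[\Delta_i|\mathcal F_i]
-\M[\Delta_i|\mathcal F_{i-1}])$. By Rosenthal's inequality
\cite[Theorem~2.12]{hh}, its fourth moment is at most
\[
C\sum_i\M\mathfrak m_i^4
+C\M\Bigl(\sum_i\M[\mathfrak m_i^2|\mathcal F_{i-1}]\Bigr)^2 .
\]
Since $|\Delta_i|/m\le C(1\wedge\Theta_i/\sqrt m)$, the first sum is at
most $Cm^{-2}\sum_i\M Y_i^2\Theta_i^2(1\wedge\Theta_i^2/m)=o(1/m)$. Next,
$\M[\mathfrak m_i^2|\mathcal F_{i-1}]\le Cm^{-2}\hat Z_i$ with
$\hat Z_i=\M[Z_i|\mathcal F_{i-1}]$, and
$\M(\sum_i\hat Z_i)^2\le2\sum_i\M\hat Z_i\sum_{j\ge i}Z_j\le Cm^2$. So the
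second term is $O(m^{-2})$.

(b) The proof of (a) applies equally to $G_i$. Hence
$\frac1m\mu_i\T G_i\mu_i$ and $\frac1m\tr G_i$ have variances
$\lesssim1/m$, and so does $\beta_i^\circ$ (compare it with an
independent copy). With $\bar\beta_i=\M\beta_i$, we get, as in \eqref{fi},
\begin{equation}\label{conc}
\M|\beta_i-\bar\beta_i|^2+\M|\beta_i^\circ-\bar\beta_i|^2
+\M\bigl|\tfrac1m\zeta_i\T G_ic_i-\tau_m\bigr|^2\lesssim1/m.
\end{equation}
The rank-one formula for $G$ implies the identity
\begin{equation}\label{ident}
\bigl(1+\tfrac1m\zeta_i\T G_ic_i\bigr)c_i\T Gw=\mu_i\T Gw+\zeta_i\T G_iw.
\end{equation}
Put $y_i=(\M Y_i^2/m)^{1/2}$. From \eqref{conc}, \eqref{ident}, and
$Gc_i=\beta_iG_ic_i$ we obtain
\begin{align}
(1+\tau_m)\M c_i\T Gw&=\M\mu_i\T Gw+O(y_i),\label{first}\\
\M v\T\zeta_i\,c_i\T Gw&=\bar\beta_i\M v\T G_iw+O(y_i)
=\bar\beta_i\M v\T Gw+O(y_i).\notag
\end{align}
Furthermore, $\beta_i=1-\frac1mc_i\T Gc_i$, so that
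\begin{equation}\label{betabar}
\frac1m\sum_i\bar\beta_i=1-\frac pm-z\tau_m.
\end{equation}
Insert these relations into the expectation of
$v\T(\I+zG)w=\frac1m\sum_iv\T(\mu_i+\zeta_i)c_i\T Gw$. By \eqref{Y2} and
$\sum_i(v\T\mu_i)^2\le Cm$, the total error is $O(m^{-1/2})$. Thus, in the
operator norm,
\[
(1+\tau_m)(\I+z\M G)=V\M G
+(1+\tau_m)\Bigl(1-\frac nm-z\tau_m\Bigr)\M G+O(m^{-1/2}),
\]
which is (b).

(c) By (b), $\omega_m\M\nu\T Gw=O(m^{-1/2})$. It remains to use (a).
\end{proof}

It suffices to prove each of our limit statements along a suitable
subsequence of an arbitrary subsequence. So we assume from now on that
$n/m$ converges, that the measure with masses $1/m$ at the nonzero
eigenvalues of $V$ converges weakly to a measure $H$, and (by Helly's
theorem) that $\tau_m(z)\to\tau(z)\ge0$ for all $z<0$. The letters
$\gamma,t_1,t_2,\rho,\lambda_*,\vartheta$ now stand for the limits. Put
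\[
t(\omega)=\int\frac{dH(s)}{s-\omega},\qquad
\phi(\omega)=\omega(1-t(\omega))^2+(1-\gamma)(1-t(\omega)).
\]
Then $t_1=t(0)$, $t_2=t'(0)$, $\lambda_*=\phi(0)$, and
$\phi'(0)=(1-t_1)^2-(1-\gamma)t_2$.

For $z<0$, we have $\omega_m(z)\to\omega(z)\le z$, and
Lemma~\ref{l:res}(b) gives
\begin{equation}\label{Gbar}
\|\M G-\bar G\|\to0,\qquad \bar G:=(1+\tau)(V-\omega)^{-1}.
\end{equation}
Taking traces, we get $\tau=(1+\tau)t(\omega)$. Together with the
definition of $\omega_m$, this yields
\begin{equation}\label{fixed}
1+\tau=\frac1{1-t(\omega)},\qquad \phi(\omega(z))=z,\qquad
\bar G\nu=r\nu\ \ (\nu\in\ker V),\quad r:=-\frac{1+\tau}\omega.
\end{equation}

So far (v) has not been used. Under (v), for $\omega\le0$ we have
$t(\omega)\le t_1<1$ and
\[
\phi'(\omega)=(1-t)^2-t'\cdot\bigl(2\omega(1-t)+1-\gamma\bigr)
\ge\phi'(0)\ge(1-\rho)^2.
\]
Hence there is $\omega_0\in(0,c_0/2)$ such that $t<1$ and $\phi'\ge c$ on
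$(-\infty,\omega_0]$. Here $\omega_0$ and $c$ depend only on the constants
in (iv) and (v). Put $\lambda^*=\phi(\omega_0)\ge\lambda_*+c\omega_0$. By
\eqref{fixed}, the functions $\omega=\phi^{-1}$ and $\tau$ extend
analytically to a complex neighborhood of $(-\infty,\lambda^*)$. The
function $r$ extends with a single, simple pole:
\begin{equation}\label{pole}
(\lambda_*-z)r(z)\to\frac{\phi'(0)}{1-t_1}=\vartheta>0
\quad\text{as }z\to\lambda_*.
\end{equation}

\section*{Proof of Lemma~\ref{l:gap}}

(a) We first show that $\lambda_{d+1}\ge\lambda^*-o_p(1)$. By interlacing,
it suffices to prove this bound for the smallest eigenvalue of the
compression of $S$ to $\ran V$. In this part of the proof, all vectors and
matrices are compressed to this $n$-dimensional space, without change of
notation.

Fix $\kappa>1/(1-t(\omega_0))$ and put
$\epsilon=\frac14(\kappa-1-\kappa t(\omega_0))>0$. Let
$M_0=(V-\omega_0)/\kappa$, and fix $L$ so large that
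$\tr M_0^{-2}\le Ln$. Constants may depend on $\kappa$ and $L$. We replace
the terms $\mu_i\mu_i\T/\kappa$ of $mM_0$ by $c_ic_i\T$, one at a time.

Suppose that $M_{i-1}\succ0$ depends only on the first $i-1$ rows and
$\tr M_{i-1}^{-2}\le Ln$. Define $\ell_i\le1/\kappa$ by the equation
\[
\ell_i=\frac{\kappa-\alpha_i}{\kappa^2},\qquad\text{where}\quad
\alpha_i=\frac1m\mu_i\T R_i\mu_i,\quad
R_i=\Bigl(M_{i-1}-\frac{\ell_i}m\Bigr)^{-1}.
\]
Since $\|M_{i-1}^{-1}\|\le\sqrt{Ln}=o(m)$, the right-hand side is
continuous and nonincreasing in $\ell_i\in(-\infty,1/\kappa]$, and it does
not exceed $1/\kappa$. So there is a unique solution. For either sign of
$\ell_i$,
\begin{equation}\label{shift}
R_i-M_{i-1}^{-1}=\frac{\ell_i}mR_iM_{i-1}^{-1}\preceq\frac{\ell_i}mR_i^2,
\qquad 0\prec R_i\preceq(1+o(1))M_{i-1}^{-1},\qquad \tr R_i^2\le Cn.
\end{equation}
Put
\[
M_i'=R_i^{-1}+\frac1m\Bigl(c_ic_i\T-\frac{\mu_i\mu_i\T}\kappa\Bigr),\qquad
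x_i=\frac1m\zeta_i\T R_i\zeta_i,\qquad y_i=\frac1m\mu_i\T R_i\zeta_i.
\]
Call the $i$th step successful if $x_i\le\kappa-1-\epsilon$. In that case
$M_i'\succ0$, because
$c_ic_i\T-\mu_i\mu_i\T/\kappa\succeq-\zeta_i\zeta_i\T/(\kappa-1)$. We then
set $M_i=M_i'+\ell_i'$, where $\ell_i'\ge0$ is the least number for which
$\tr M_i^{-2}\le Ln$. Integrating the derivative of $\tr(M_i'+s)^{-1}$ in
$s$, we get
\begin{equation}\label{reg}
M_i^{-1}\preceq(M_i')^{-1},\qquad
\tr M_i^{-1}\le\tr(M_i')^{-1}-Ln\ell_i'.
\end{equation}

At a successful step, Woodbury's formula gives
$(M_i')^{-1}=R_i-\frac1mR_i[\mu_i,\zeta_i]\mathcal W^{-1}
[\mu_i,\zeta_i]\T R_i$, where
\[
\mathcal W=\begin{pmatrix}\alpha_i-\kappa&\kappa+y_i\\
\kappa+y_i&x_i+1-\kappa\end{pmatrix}\preceq
\mathcal W_0:=\begin{pmatrix}\alpha_i-\kappa+y_i^2/\epsilon&\kappa\\
\kappa&0\end{pmatrix}.
\]
Both determinants are negative, since
$\det\mathcal W=-\kappa\det(R_iM_i')$ and $\det\mathcal W_0=-\kappa^2$.
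By monotonicity of eigenvalues, every matrix on the segment from
$\mathcal W$ to $\mathcal W_0$ has one positive and one negative
eigenvalue. Differentiating the inverse along the segment, we conclude
that $\mathcal W^{-1}\succeq\mathcal W_0^{-1}$. Together with
\eqref{shift}, this yields
\begin{equation}\label{step}
(M_i')^{-1}-M_{i-1}^{-1}\preceq J_i:=\frac1mR_i\Bigl[
-\frac{\mu_i\zeta_i\T+\zeta_i\mu_i\T}\kappa-\ell_i(\zeta_i\zeta_i\T-\I)
+\frac{y_i^2}{\epsilon\kappa^2}\zeta_i\zeta_i\T\Bigr]R_i.
\end{equation}

With $V_j=\frac1m\sum_{i>j}\mu_i\mu_i\T$, introduce the potentials
\[
\Phi_j=\tr M_j^{-1}+Ln\sum_{i\le j}\ell_i',\qquad
\Psi_j=\tr V_jM_j^{-1}+\frac1m\sum_{i\le j}\mu_i\T M_{i-1}^{-1}\mu_i.
\]
By \eqref{reg} and \eqref{step}, their increments at a successful step
are at most $\tr J_i$ and $\tr V_iJ_i$, respectively. Initially,
\[
\Phi_0\le\frac{2\kappa n}{c_0},\qquad \Psi_0\le Cn,\qquad
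\frac{\Phi_0}m\to\kappa-1-4\epsilon,\qquad
\frac{\Psi_0}m\to\kappa\bigl(\gamma+\omega_0t(\omega_0)\bigr).
\]
Stop the construction as soon as a step is unsuccessful or one of the
potentials exceeds its initial value by more than $\epsilon n$. For the
steps that are performed, including the last one, and for large $m$,
\begin{equation}\label{apriori}
\tr R_i\le m(\kappa-1-2\epsilon),\qquad \alpha_i\le C\sqrt n,\qquad
\sum_i\alpha_i\le(1+o(1))(\Psi_0+\epsilon n)\le Cn.
\end{equation}

We claim that the probability of stopping tends to zero. An unsuccessful
step requires $\zeta_i\T R_i\zeta_i-\tr R_i>\epsilon m$. Since
$\|R_i\|_F^2\le Cp$, by (iii) this has conditional probability $o(1/m)$,
uniformly in $i$. Next, consider $\tr J_i$ or $\tr V_iJ_i$. The first two
terms in \eqref{step} produce martingale differences. By \eqref{ui},
\eqref{apriori}, and $\|R_i\|\le C\sqrt n$, their conditional variances
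sum to at most
\[
C\sum_i\Bigl(\frac{n^{3/2}\alpha_i}m+\frac{(1+\alpha_i^2)n^2}{m^2}\Bigr)
\le\frac{Cn^2}{\sqrt m}.
\]
The third term produces nonnegative variables whose conditional means sum
to at most
$C\sum_im^{-3}\|R_i\mu_i\|^2\tr R_i^2\le Cn^{5/2}/m^2=o(n)$. The claim
follows from the inequalities of Doob and Markov.

If the construction is not stopped, then
$M_m=S-(\omega_0/\kappa+\frac1m\sum_i\ell_i-\sum_i\ell_i')\succ0$. We
bound $\sum_i\ell_i$ by \eqref{apriori} and $\sum_i\ell_i'$ by
$\Phi_m/(Ln)$. This gives
\[
\lambda_{\min}(S)\ge\frac{\omega_0(1-t(\omega_0))+1-\gamma}\kappa
-\epsilon-\frac{2\kappa/c_0+\epsilon}L-o(1).
\]
Letting $L\to\infty$ and then $\kappa\downarrow1/(1-t(\omega_0))$, we
obtain the bound $\phi(\omega_0)=\lambda^*$.

(b) Return to $\R^p$, and let $\nu\in\ker V$ be a unit vector. By
Lemma~\ref{l:res}(a) and \eqref{Gbar}, $\nu\T G(z)\nu\prob r(z)$ for
$z<0$; also $\M\nu\T S\nu=1$. Hence the measure with masses
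$(\nu\T v_k)^2$ at the points $\lambda_k$ converges weakly in probability
to a measure with Stieltjes transform $r$. By \eqref{pole} and the
inversion formula, the part of the limit measure in $(-\infty,\lambda^*)$
is an atom of mass $\vartheta$ at $\lambda_*$.

Let $\Pi$ be the spectral projector of $S$ for an arbitrarily small fixed
interval around $\lambda_*$. By polarization,
\begin{equation}\label{overlap}
N\T\Pi N=\vartheta D+o_p(1).
\end{equation}
So, with probability tending to one, the interval contains at least $d$
eigenvalues. By (a), these are exactly $\lambda_1,\dots,\lambda_d$. The
lemma is proved, and \eqref{overlap} holds with
$\Pi=\sum_{k\le d}v_kv_k\T$, which is the meaning of $\Pi$ below.

\section*{A CLT on the negative half-line}

Let $R(z)$ be equal to $(V-\omega(z))^{-1}$ on $\ran V$ and to zero on
$\ker V$. Put $k_i(z)=1-\frac1m\mu_i\T R(z)\mu_i$. Call a triple
$(z,q,\nu)$ \emph{admissible} if $z<0$ is fixed, $q\in\ran V$ and
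$\nu\in\ker V$ are bounded and nonrandom, and
$\max_i|\mu_i\T q|=o(\sqrt m)$. For such a triple, set
\begin{gather*}
w=(V-\omega)q,\qquad U=\sqrt m\,w\T G\nu,\\
\tilde\psi_i=(\mu_i+k_i\zeta)\T q\;\zeta\T\nu,\qquad
\mathcal B=-m^{-3/2}\sum_ik_i\M\tilde\psi_i\,\zeta\T R\zeta.
\end{gather*}
In this section, primes mark the objects attached to a second triple. Put
\begin{gather*}
\mathcal S(z,z')=\frac{z(1+\tau)(V-\omega')-z'(1+\tau')(V-\omega)}{z-z'},\\
\Sigma=\frac1m\sum_i\M\tilde\psi_i\tilde\psi_i'
+\nu\T\nu'\;q\T\Bigl(\mathcal S(z,z')-V-\frac1m\sum_ik_ik_i'\Bigr)q',
\end{gather*}
where $\mathcal S(z,z)$ is defined by continuity. Both $\mathcal B$ and
$\Sigma$ are bounded, by (ii) and (iii).

\begin{lemma}\label{l:neg}
Under {\rm(i)--(iv)}, for a finite list of admissible triples, indexed by
$l$, and for $u\in\R$,
\[
\M\exp\Bigl(\ii u\sum_lU_l\Bigr)=\exp\Bigl(-\ii u\sum_lr_l\mathcal B_l
-\frac{u^2}2\sum_{l,l'}r_lr_{l'}\Sigma_{ll'}\Bigr)+o(1).
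\]
\end{lemma}

\begin{proof}
Let $\varphi=\exp(\ii u\sum_lU_l)$, and let $\varphi_i$ be the same
expression with $G_i^\circ$ in place of $G$. Thus $\varphi_i$ does not
depend on $\zeta_i$. For arrays of random variables, write
\[
\mathsf x_i\approx\mathsf y_i\ \text{ if }\
\frac1m\sum_i\M|\mathsf x_i-\mathsf y_i|\to0,\qquad
\mathsf x_i\simeq\mathsf y_i\ \text{ if }\
\frac1m\sum_i\M(\mathsf x_i-\mathsf y_i)\varphi\to0.
\]
The first relation implies the second. The letter $v$ runs over all the
vectors $w_l,\nu_l$, each taken with its own $z_l$, and $Y_i$ is formed
from this list.

\emph{Step 1: single rows are negligible.} We have $\bar Gw=(1+\tau)q$ and
$\bar G\nu=r\nu$. Hence $\max_i|\M\mu_i\T Gv|=o(\sqrt m)$ by \eqref{Gbar}.
Relations \eqref{cGw}, \eqref{conc}, and \eqref{first} give
$(1+\tau_m)\bar\beta_i\M\mu_i\T G_iv=\M\mu_i\T Gv+O(1)$, and
$\bar\beta_i\ge c$ by Jensen's inequality. So the means of $\mu_i\T G_iv$
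are uniformly $o(\sqrt m)$. Their squares sum to $O(m)$ by \eqref{Y2}, and
the fourth central moments are uniformly $o(m)$ by Lemma~\ref{l:res}(a)
for $G_i$. Therefore
\begin{equation}\label{Y4}
\frac1m\sum_i\M Y_i^4=o(m),\qquad \frac1m\sum_i\M Y_i^3=o(\sqrt m),
\end{equation}
the second relation following from the first and \eqref{Y2}. Considering
separately $\Theta_i\le L$ and $\Theta_i>L$, we deduce that
\begin{equation}\label{lind}
Y_i^2\Theta_i^2\,(1\wedge Y_i\Theta_i/\sqrt m)\approx0.
\end{equation}
By \eqref{incr}, $|\varphi-\varphi_i|\le C(1\wedge Y_i\Theta_i/\sqrt m)$.
Consequently,
\begin{equation}\label{rule1}
\text{if }|\mathsf x_i|\le CY_i^2\Theta_i^2,\quad\text{then}\quad
\mathsf x_i\varphi_i\approx\mathsf x_i\varphi\quad\text{and}\quad
\mathsf x_i\simeq\M_i\mathsf x_i.
\end{equation}

Put $\varrho_i=m^{-1/2}\sum_v|c_i\T G_iv|$. Since $\|Gc_i\|^2\le Cm$, we
have by \eqref{Y4}
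\begin{equation}\label{small}
(G-G_i)v=-\frac{c_i\T G_iv}m\,Gc_i,\qquad \|(G-G_i)v\|\le C\varrho_i,\qquad
\sum_i\M\varrho_i^4\to0.
\end{equation}
Hence $\max_i\|\M G_iv-\bar Gv\|\to0$, while $\cov(G_iv)\preceq C/m$. Let
$a$ be a bounded nonrandom vector, and let $K$ be a nonrandom matrix with
$\|K\|\le C$ and $\|K\|_F^2=o(m)$. Using \eqref{Y2}, \eqref{Y4}, and the
Cauchy--Schwarz inequality, we get
\begin{equation}\label{rule2}
Y_i^2\,a\T(G_i-\bar G)v\approx0,\qquad
\max_i\M\|K(G_i-\bar G)v\|^2\to0.
\end{equation}

We need two more replacement rules. With $\hat\tau_i=\frac1m\tr G_i$, we
have $\frac1m\mu_i\T G_i^\circ\mu_i
=(1+\hat\tau_i)(1-(1+\hat\tau_i)\beta_i^\circ)$. By \eqref{incr}, applied
to the vector $\mu_i/\sqrt m$, and by \eqref{Gbar}, the mean of the
left-hand side is $(1+\tau)(1-k_i)+o(1)$. In view of \eqref{conc},
\begin{equation}\label{rule3}
\max_i\M|(1+\tau)\beta_i^\circ-k_i|^2\to0.
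\end{equation}
Finally, for bounded nonrandom numbers $\varkappa_i$,
\begin{equation}\label{rule4}
\varkappa_i\beta_i^\circ\mu_i\T G_iw\simeq\varkappa_i\mu_i\T q,\qquad
\varkappa_i\beta_i^\circ\mu_i\T G_i\nu\simeq0.
\end{equation}
Indeed, by \eqref{cGw}, \eqref{rule1}, \eqref{ident}, and \eqref{conc},
\[
\varkappa_i\beta_i^\circ\mu_i\T G_iv\approx\varkappa_i\M_ic_i\T Gv
\simeq\varkappa_ic_i\T Gv
\approx\varkappa_i\frac{\mu_i\T Gv+\zeta_i\T G_iv}{1+\tau}
\simeq\frac{\varkappa_i\mu_i\T Gv}{1+\tau}.
\]
The vector $\frac1m\sum_i\varkappa_i\mu_i$ is bounded, so $G$ can be
replaced by $\bar G$ in the last expression.

\emph{Step 2: third and fourth moments of the errors.} For a function
$\chi$ of $\zeta$ with $\M\chi^2\le C$, put
$K_\chi=\M\chi(\zeta\zeta\T-\I)$. By \eqref{ui} and (iii),
$|\tr K_\chi M|\le C\min(\|M\|_1,\sqrt{m/p}\,\|M\|_F)$. By duality,
\begin{equation}\label{K}
\|K_\chi\|\le C,\qquad \|K_\chi\|_1\le C\sqrt m,\qquad
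\|K_\chi\|_F^2\le C\min(\sqrt m,m/p).
\end{equation}
Fix a triple, put $e=\zeta\T\nu$, and define
\[
\mathcal L(M)=\M e\,\zeta\,(\zeta\T M\zeta-\tr M),\qquad
\mathcal C_y=K_{e\,\zeta\T y}-\nu y\T-y\nu\T,\qquad
\mathcal C(x,y)=\mathcal C_yx.
\]
Since $a\T\mathcal L(M)=\tr K_{e\,\zeta\T a}M$, we have
$\|\mathcal L(M)\|\le C\min(\|M\|_1,\sqrt{m/p}\,\|M\|_F)$. The number
$a\T\mathcal C(x,y)$ is the joint cumulant of $e$, $\zeta\T a$,
$\zeta\T x$, $\zeta\T y$, so it is symmetric in $a,x,y$. For bounded $y$,
the matrix $\mathcal C_y$ obeys the bounds \eqref{K}. We claim that
\begin{equation}\label{tensor}
\M\|\mathcal C(Gw,G'w')-\M\mathcal C(Gw,G'w')\|^2\to0,\qquad
\M\|\mathcal L(G-\M G)\|^2=o(m).
\end{equation}
If $\gamma=0$, this follows from Lemma~\ref{l:res}(a), which gives
$\M\|(G-\M G)w\|^2\le Cp/m$ and $\M\|G-\M G\|_F^2\le Cp^2/m$.

Let $\gamma>0$, so that $m/p\le C$. We apply the Efron--Stein inequality.
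By \eqref{small},
\[
\sum_i\|\mathcal C_{G'w'}(G-G_i)w\|^2
\le\max_i\varrho_i^2\cdot\tr\mathcal C_{G'w'}GSG\,\mathcal C_{G'w'}
\le C\max_i\varrho_i^2.
\]
The same holds with the two arguments interchanged. By bilinearity,
\[
\sum_i\|\mathcal C(Gw,G'w')-\mathcal C(G_iw,G_i'w')\|^2
\le C\max_i\varrho_i^2+C\sum_i\varrho_i^4,
\]
and the expectation of the right-hand side tends to zero. Next, each
coordinate of $\mathcal L(G)$ has the form $\tr KG$ with $K=K\T$,
$\|K\|_F\le C$. We have $-m\tr K(G-G_i)=\beta_ic_i\T G_iKG_ic_i$. By
\eqref{fi} and (iii),
\[
\M_i\bigl(\beta_ic_i\T G_iKG_ic_i
-\beta_i^\circ\M_ic_i\T G_iKG_ic_i\bigr)^2\le C(1+\|KG_i\mu_i\|^2).
\]
Applying \eqref{Y2} to the normalized rows of $K$, we get
$\sum_i\M\|KG_i\mu_i\|^2\le Cm$. Hence $\var(\tr KG)\le C/m$, and
\eqref{tensor} is proved.

\emph{Step 3: an equation for the characteristic function.} Put
$e_i=\zeta_i\T\nu$, $\xi_i=e_i\,c_i\T Gw$, and
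$\Delta_i=mw\T(G-G_i^\circ)\nu$. Omitting the index $i$, write
\[
x=G_iw,\quad y=G_i\nu,\quad \alpha=\mu_i\T x,\quad \chi=\mu_i\T y,\quad
\bar x=(1+\tau)q,\quad \bar y=r\nu.
\]
Since $w\T\nu=0$, we have $zU=\sqrt m\,w\T GS\nu=m^{-1/2}\sum_i\xi_i$.
Moreover, $\xi_i=\beta_ie_i(\alpha+\zeta_i\T x)$, so that
$|\xi_i|\le CY_i\Theta_i$ and
\[
\sqrt m\,\M_i\xi_i=\sqrt m\,\beta_i^\circ w\T G_i\nu+B_i,\qquad
B_i:=\sqrt m\,\M_i(\beta_i-\beta_i^\circ)e_i(\alpha+\zeta_i\T x),\qquad
|B_i|\le CY_i.
\]
By \eqref{incr}, \eqref{conc}, and Lemma~\ref{l:res}(c),
$\sqrt m\,\beta_i^\circ w\T G_i\nu\,\varphi_i\approx\bar\beta_iU\varphi$.
By Taylor's formula and \eqref{lind},
$\sqrt m\,\xi_i(\varphi-\varphi_i)\approx
\ii u\sum'\xi_i\Delta_i'\varphi_i$, where $\sum'$ runs over all triples of
the list. Finally, $z-\frac1m\sum_i\bar\beta_i\to-1/r$ by \eqref{betabar}.
Using \eqref{rule1}, we arrive at
\begin{equation}\label{stein}
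-\frac1r\M U\varphi=\frac1m\sum_i
\M\Bigl(B_i+\ii u{\sum}'\M_i\xi_i\Delta_i'\Bigr)\varphi+o(1).
\end{equation}

\emph{Step 4: the mean.} We have
$\beta_i-\beta_i^\circ=-\beta_i\beta_i^\circ f_i$. By \eqref{fi} and
\eqref{lind},
\[
B_i\approx-\frac{(\beta_i^\circ)^2}{\sqrt m}
\bigl[\alpha\tr K_eG_i+x\T\mathcal L(G_i)+2\alpha\chi
+2\mu_i\T G_iK_ex\bigr].
\]
The third term is negligible by \eqref{Y2}. In the fourth, $K_ex$ can be
replaced by $K_e\bar x$ according to \eqref{rule2}. After that it is
negligible by \eqref{Y2}, applied to the vector $K_e\bar x$.

Now $m^{-1/2}\tr K_e(G_i-\bar G)$ and $m^{-1/2}\mathcal L(G_i-\bar G)$
tend to zero in $L^2$, uniformly in $i$. This follows from
$\|G-G_i\|_1\le C$, \eqref{Gbar}, Lemma~\ref{l:res}(a), \eqref{K}, and
\eqref{tensor}. The quantities $m^{-1/2}\tr K_e\bar G$ and
$m^{-1/2}\mathcal L(\bar G)$ are bounded and nonrandom. So
\eqref{rule2}--\eqref{rule4} give
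\[
B_i\simeq-\frac{k_i\mu_i\T q\,\tr K_e\bar G+k_i^2q\T\mathcal L(\bar G)}
{(1+\tau)\sqrt m}
=-\frac{k_i}{\sqrt m}\M\tilde\psi_i\,\zeta\T(V-\omega)^{-1}\zeta.
\]
Since $\|(V-\omega)^{-1}-R\|_1\le C$, we conclude that
$B_i\simeq\mathcal B$.

\emph{Step 5: the covariance.} By \eqref{Delta}, \eqref{fi}, \eqref{Y4},
and \eqref{lind},
\begin{align*}
\M_i\xi_i\Delta_i'\approx-\beta_i^\circ\beta_i^{\circ\prime}\bigl[
&\alpha\alpha'\nu\T y'+\alpha\chi'\nu\T x'
+\alpha\,(x')\T K_ey'+\alpha'x\T K_ey'+\chi'x\T K_ex'\\
&+\nu\T y'\,x\T x'+\nu\T x\,(x')\T y'+\nu\T x'\,x\T y'
+(y')\T\mathcal C(x,x')\bigr].
\end{align*}
By \eqref{rule2} and \eqref{K}, we may replace $x,x',y'$ by
$\bar x,\bar x',\bar y'$ in the inner products with $\nu$ and in the forms
containing $K_e$. Note that $\nu\T\bar x=\nu\T\bar x'=0$. By \eqref{small}
and \eqref{tensor}, $\mathcal C(x,x')$ is within $o(1)$ in $L^2$ of a
bounded nonrandom vector. Hence, again by \eqref{rule2},
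\[
(y')\T\mathcal C(x,x')\approx(\bar y')\T\mathcal C(x,x')
=x\T\mathcal C_{\bar y'}x'\approx\bar x\T\mathcal C_{\bar y'}\bar x'.
\]
Now \eqref{rule3} and \eqref{rule4} remove the term with $\chi'$ and give
\begin{align*}
-\frac1{r'}\M_i\xi_i\Delta_i'\simeq{}&
\nu\T\nu'\,\beta_i^\circ\beta_i^{\circ\prime}(\alpha\alpha'+x\T x')\\
&+k_i'\,\mu_i\T q\,(q')\T K_e\nu'+k_i\,\mu_i\T q'\,q\T K_e\nu'
+k_ik_i'\,q\T\mathcal C_{\nu'}q'.
\end{align*}
The second line equals $\M\tilde\psi_i\tilde\psi_i'
-\nu\T\nu'\,q\T(\mu_i\mu_i\T+k_ik_i')q'$. As for the first,
\[
\beta_i^\circ\beta_i^{\circ\prime}(\alpha\alpha'+x\T x')
\approx\M_i\,c_i\T Gw\,c_i\T G'w'\simeq c_i\T Gw\,c_i\T G'w',
\]
and the average of the last expression over $i$ is $w\T GSG'w'$. Since
$GSG'=(zG-z'G')/(z-z')$, this average is
$q\T\mathcal S(z,z')q'+o_p(1)$ by Lemma~\ref{l:res}(a) and \eqref{Gbar}.
The case $z=z'$ follows because $GSG'$ is bounded and locally Lipschitz
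in $z'$, uniformly in $m$. Thus $\M_i\xi_i\Delta_i'\simeq-r'\Sigma$.

Substitute Steps 4 and 5 into \eqref{stein} and sum over the triples:
\[
\frac d{du}\M\varphi=\Bigl(-\ii\sum_lr_l\mathcal B_l
-u\sum_{l,l'}r_lr_{l'}\Sigma_{ll'}\Bigr)\M\varphi+o(1).
\]
The remainder is uniformly bounded on bounded sets of $u$, by
Lemma~\ref{l:res}(c). Integrating this linear equation and using
dominated convergence, we complete the proof.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}(a)}

Choose $\epsilon\in(0,1/10)$ so small that $\lambda_*+6\epsilon<\lambda^*$
and the following holds in the rectangle
\[
\mathcal R=\{-2<\operatorname{Re}z<\lambda_*+5\epsilon,\
|\operatorname{Im}z|<5\epsilon\}:
\]
the functions $\omega$ and $\tau$ are analytic and bounded,
$\operatorname{Re}\omega<c_0/2$, and $\omega$ vanishes only at
$\lambda_*$. Let
\[
\mathcal D=\{-1<\operatorname{Re}z<\lambda_*+4\epsilon,\
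|\operatorname{Im}z|<4\epsilon,\ |z-\lambda_*|>2\epsilon\},\qquad
\Lambda f=-\frac1{2\pi\ii}\oint_{|z-\lambda_*|=3\epsilon}f(z)\,dz.
\]
The domain $\mathcal D$ is connected and contains both the contour and the
interval $(-1,-1/2)$. We work on the event where
$|\lambda_k-\lambda_*|<\epsilon$ for $k\le d$ and
$\lambda_{d+1}>\lambda_*+6\epsilon$. Its probability tends to one by the
proof of Lemma~\ref{l:gap}. On this event $\Lambda G=\Pi$.

\emph{Tightness.} Let $w\in\ran V$ and $\nu\in\ker V$ be bounded and
nonrandom, and put $f(z)=\sqrt m\,w\T G(z)\nu$. By Lemma~\ref{l:res}(c),
$\M|f(z)|\le C|\operatorname{Im}z|^{-k}$ in $\mathcal R$. So the area
integral of $|f|^{1/(2k)}$ over $\mathcal R$ has bounded expectation. On
our event, $|f|^{1/(2k)}$ is subharmonic in the $\epsilon$-neighborhood of
$\mathcal D$. The mean value inequality yields
\begin{equation}\label{tight}
\sup_{z\in\mathcal D}\sqrt m\,|w\T G(z)\nu|=O_p(1),\qquad
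\sqrt m\,w\T\Pi N=O_p(1),\qquad \sqrt m\,w\T v_k=O_p(1),\ k\le d.
\end{equation}
The last relation follows from the second, since $[v_1,\dots,v_d]\T N$ has
a stochastically bounded inverse by \eqref{overlap}.

Let $E=[0,\I_d]\T\in\R^{p\times d}$. Decomposing the columns of $E$ along
$\ker V$ and $\ran V$, we get
$E\T\Pi N=\vartheta E\T N+o_p(1)=\vartheta\I_d+o_p(1)$. By
Lemma~\ref{l:svd}, with probability tending to one, $\Xt$ is finite and
\begin{equation}\label{repr}
N(\Xt)=\Pi N(E\T\Pi N)^{-1},\qquad \Xt-X_0=-P\T N(\Xt).
\end{equation}
With $W=PF$, it follows that
\begin{equation}\label{Tm}
T_m=-\vartheta^{-1}\sqrt m\,\tr W\T\Pi N+o_p(1)=O_p(1).
\end{equation}
As $F$ is arbitrary here, $X_0\T(\Xt-X_0)=o_p(1)$. Moreover, \eqref{repr}
and \eqref{overlap} imply
\begin{equation}\label{XX}
\I_d+\Xt\T\Xt=N(\Xt)\T N(\Xt)=\vartheta^{-1}D+o_p(1).
\end{equation}
This proves \eqref{norm}. The boundedness of $\delta_m$ and $s_m^2$
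follows from (ii)--(v), because $\M\psi_i=0$,
$\frac1m\sum_i\M\psi_i^2\le C$, and
$\var(\eta_1\T V_A^{-1}\eta_1)\le Cm$.

\emph{The limit law.} Put $Q=P\Omega^{-1}V_A^{-1}F$. Then $VQ=W$ and
$\mu_i\T Q=a_{0i}\T V_A^{-1}F$. Let $q_j$ and $\nu_j$ be the columns of
$Q$ and $N$. By (vi), the triples $(z,q_j,\nu_j)$, $z<0$, are admissible.
Denote by $U(z)$, $\mathcal B(z)$, and $\Sigma(z,z')$ the sums of the
corresponding quantities over $j$ (over $j,j'$ for $\Sigma$). Thus
\[
U(z)=\sqrt m\,\tr Q\T(V-\omega(z))G(z)N.
\]
The defining formulas extend $\mathcal B$ and $\Sigma$ analytically to
$\mathcal R$ and $\mathcal R^2$, and the extensions are bounded on
$\mathcal D$ and $\mathcal D^2$ uniformly in $m$. By \eqref{tight},
$\sup_{\mathcal D}|U|=O_p(1)$.

Consider the Hilbert space of square integrable analytic functions on
$\mathcal D$. The functional $\Lambda$ and the evaluations at points are
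continuous on it. By the identity theorem, the evaluations at points of
$(-1,-1/2)$ span a dense subspace of the dual. So for every $\epsilon'>0$
there are finitely many $z_l\in(-1,-1/2)$ and numbers $\theta_l$, not
depending on $m$, such that
\begin{equation}\label{runge}
\Bigl|\Lambda f-\sum_l\theta_lf(z_l)\Bigr|\le\epsilon'\sup_{\mathcal D}|f|
\end{equation}
for all bounded analytic $f$. Applying this also to
$\overline{f(\bar z)}$, we see that $\theta_l$ can be replaced by their
real parts.

Apply Lemma~\ref{l:neg} to the triples $(z_l,\theta_lq_j,\nu_j)$. Then use
\eqref{runge} for $U$, for $r\mathcal B$, and for $r(z)r(z')\Sigma(z,z')$
in each variable, and let $\epsilon'\to0$. By \eqref{pole},
$\Lambda(rf)=\vartheta f(\lambda_*)$ for $f$ analytic in $\mathcal R$.
Setting $\Lambda U=0$ outside our event, we obtain
\begin{equation}\label{LU}
\M e^{\ii u\Lambda U}=\exp\Bigl(-\ii u\vartheta\mathcal B(\lambda_*)
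-\frac{u^2\vartheta^2}2\Sigma(\lambda_*,\lambda_*)\Bigr)+o(1).
\end{equation}
On the other hand, by the residue theorem,
\[
\Lambda U=\sqrt m\,\tr W\T\Pi N
-\sum_{k\le d}\omega(\lambda_k)\sqrt m\,\tr Q\T v_kv_k\T N
=-\vartheta T_m+o_p(1).
\]
Here we used $\omega(\lambda_k)\prob0$, \eqref{tight}, and \eqref{Tm}.

It remains to identify the parameters. Since $\omega(\lambda_*)=0$, we
have $R(\lambda_*)=P\Omega^{-1}V_A^{-1}\Omega^{-1}P\T$. Also
$\eta_i=\Omega^{-1}P\T\zeta_i$ and $\varepsilon_i=N\T\zeta_i$. Hence at
$z=\lambda_*$ and $\zeta=\zeta_i$ we get $k_i=1-h_i$,
$\zeta\T R\zeta=\eta_i\T V_A^{-1}\eta_i$, and the sum of $\tilde\psi_i$
over $j$ is $\psi_i$. So $\mathcal B(\lambda_*)=\delta_m$. Next, by
\eqref{fixed},
\begin{equation}\label{ztau}
z(1+\tau)=\omega(1-t(\omega))+1-\gamma,\qquad
\frac{d\omega}{dz}(\lambda_*)=\frac1{\phi'(0)}.
\end{equation}
Therefore
$\mathcal S(\lambda_*,\lambda_*)=((1-t_1)V+1-\gamma)/\phi'(0)$. As
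$\tr Q\T VQD=g_1$ and $\tr Q\T QD=g_2$, we obtain
$\Sigma(\lambda_*,\lambda_*)=s_m^2+o(1)$. Now \eqref{LU} gives the
assertion.

\section*{Proof of Theorem~\ref{thm:main}(b)}

Suppose that $\mathbf P(\|\Xt\|\le L)\ge c$ along a subsequence. We show
that then $\rho<1$ in the limit, which is a contradiction. If
$\|\Xt\|\le L$, then by Lemma~\ref{l:svd} we can choose
$v_1\in\ran N(\Xt)$, and so $\|E\T v_1\|^2\ge1/(1+L^2)$.

We may assume that
$\tr E\T(V-\omega)^{-1}E\to\int(s-\omega)^{-1}dH_1(s)$ for $\omega<0$,
where $H_1$ is a measure of mass $d$ on $[0,C]$. Let $\nu\in\ker V$ be a
unit vector. By Lemma~\ref{l:res}(a) and \eqref{Gbar}, for $z<0$,
\[
\frac1m\tr G\prob\tau,\qquad \nu\T G\nu\prob r,\qquad
\tr E\T GE\prob f:=(1+\tau)\int\frac{dH_1(s)}{s-\omega}.
\]
Realize all the models on one probability space. Along a further
subsequence, the convergence is almost sure for all rational $z<0$. Fix an
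outcome for which it holds and $\|\Xt\|\le L$ infinitely often, and keep
only those $m$. Since $\nu\T G(-1)\nu\le1/(\lambda_1+1)$ and $r(-1)>0$, we
may assume that $\lambda_1\to\lambda_-\in[0,\infty)$.

By Vitali's theorem, $\tau$, $r$, and $f$ extend analytically to
$\mathbb C\setminus[\lambda_-,\infty)$, and so does
$\omega=(1+\tau)(z(1+\tau)-1+\gamma)$. For real $z<\lambda_-$, we have
$\tau\ge0$, $r\ge0$, and $(\lambda_--z)f\ge1/(1+L^2)$. The identity
$\omega r=-(1+\tau)$ persists, so $\omega<0$ on $(-\infty,\lambda_-)$.
Hence the scalar identities in \eqref{fixed} and the formula for $f$
persist on this interval too. That formula gives $f\le dr$, and thus
\begin{equation}\label{atom}
(\lambda_--z)r(z)=\frac{\lambda_--\phi(\omega)}{-\omega(1-t(\omega))}
\ge\frac1{d(1+L^2)},\qquad z<\lambda_-.
\end{equation}

The function $\omega(z)$ is continuous and injective, and it tends to
$-\infty$ as $z\to-\infty$. So it increases to a limit $\omega_-\le0$ as
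$z\uparrow\lambda_-$, with $t(\omega_-)\le1$ and
$\lambda_-=\phi(\omega_-)$. If $t(\omega_-)=1$, then $\lambda_-=0$, and
the left-hand side of \eqref{atom} equals
$1-t(\omega)+(1-\gamma)/\omega\le1-t(\omega)\to0$, which is impossible.
So $t(\omega_-)<1$. Since $r(z)\to\infty$ by \eqref{atom}, we must have
$\omega_-=0$. Thus $t_1<1$, and the limit in \eqref{atom} gives
$\phi'(0)>0$. These two inequalities mean that $\rho<1$. We have proved
that $\|\Xt\|\prob\infty$.

Finally, let $F$ have i.i.d.\ $N(0,1/m)$ entries independent of the data.
Given the data with finite $\Xt$, the law of $T_m$ is
$N(0,\|\Xt-X_0\|_F^2)$. Hence $\mathbf P(|T_m|\le L_m)\to0$ for some
$L_m\to\infty$. Also $\|F\|_F\le C$ and
$\max_i\|F\T V_A^{-1}a_{0i}\|\le C\sqrt{\log m}$ with probability tending
to one, because $\|V_A^{-1}a_{0i}\|^2\le Cm$. By Fubini's theorem, we can
fix values of $F$ with all the required properties.

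\section*{Proof of Corollary~\ref{cor}}

(a) Here $\gamma$ and $t_1$ are taken at finite $m$. We have
$s_{0m}^2\ge(1+t_1)g_1+(1-\gamma)g_2$. Since $0\le h_i\le1$ and
$\sum_ih_i=n$, also $\frac1m\sum_i(1-h_i)^2\le1-\gamma$. Hence
\[
s_m^2\ge t_1g_1+\frac1m\sum_i\M\psi_i^2 .
\]
By (iv), $g_1\ge c$ and $t_1\ge cn/m$. If the third moments vanish, then
the linear and quadratic parts of $\psi_i$ are uncorrelated, and
$\frac1m\sum_i\M\psi_i^2\ge g_1$.

(b) Let $R=R(\lambda_*)$. By the Cauchy--Schwarz inequality and
Lemma~\ref{l:groups},
$\delta_m^2\le Cm^{-1}\var(\zeta\T R\zeta)\le C\ell p/m$. If the entries
are independent with zero third moments, then only the quadratic part
$(1-h_i)\zeta_i\T QN\T\zeta_i$ of $\psi_i$ contributes to \eqref{mean}.
Since $N\T Q=0$ and $RN=0$,
\[
\M\zeta\T R\zeta\;\zeta\T QN\T\zeta=\sum_j\kappa_jR_{jj}(QN\T)_{jj},
\]
where $\kappa_j$ are the fourth cumulants of the entries. The sum is at
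most $C\|QN\T\|_1\le C$ in modulus, and so $\delta_m=O(m^{-1/2})$.

(c) For normal errors, $\eta_i$ and $\varepsilon_i$ are independent, which
gives $\delta_m=0$ and $s_m=s_{0m}$. Multiplying $A_0$ from the left by an
orthogonal matrix changes neither $V_A$ nor the law of $S$. The matrix
$A_0V_A^{-1}F$ has $d$ columns and norm $O(\sqrt m)$, so a suitable
rotation makes all its rows $o(\sqrt m)$. This is condition (vi).

\section*{Proof of Lemma~\ref{l:est}}

We keep the notation from the proof of Theorem~\ref{thm:main}(a). On the
event considered there, $\hat G(z)=\sum_{k>d}v_kv_k\T/(\lambda_k-z)$ is
analytic and bounded by $1/\epsilon$ in $\mathcal R$. By
Lemma~\ref{l:res}(a), \eqref{Gbar}, and \eqref{tight}, the functions
\[
\tfrac1m\tr\hat G(z)-\tau(z),\qquad
W\T\hat G(z)W-(1+\tau(z))W\T R(z)W
\]
tend to zero in probability for $z\in(-1,-1/2)$. Apply Vitali's theorem
along almost surely convergent subsequences. It shows that these functions
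and their derivatives tend to zero in probability locally uniformly in
$\mathcal R$, in particular, at $z=\lambda_1\prob\lambda_*$.

Since $\tau(\lambda_*)=t_1/(1-t_1)$, the denominator of $\hat\sigma^2$
tends to $1-\gamma-\lambda_*\tau(\lambda_*)=\lambda_*>0$. Thus
$\hat\sigma^2\prob1$. The matrix $\hat K$ is the derivative of
$z\hat G(z)$ at $\lambda_1$. Using \eqref{ztau}, we get
\[
1+\frac1m\tr\hat K\prob\frac{1-t_1}{\phi'(0)}=\frac1\vartheta,\qquad
W\T\hat KW=\frac{(1-t_1)Q\T VQ+(1-\gamma)Q\T Q}{\phi'(0)}+o_p(1).
\]
By \eqref{Tm}, $\|\hat W-W\|=\|(\Xt-X_0)\T F\|=o_p(1)$, and
$\|\hat K\|=O_p(1)$. Together with \eqref{XX}, this gives
$\hat s^2=s_{0m}^2+o_p(1)$.

\end{document}
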